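# A Short Proof that Verifying the VCG Outcome Reveals Universal Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahaie, Constantin and Parkes showed that a communication protocol verifies the Vickrey-Clarke-Groves outcome exactly when its messages determine a universal competitive equilibrium. We give a short, self-contained proof of both directions, for arbitrary valuation domains and with externalities allowed. Once prices lie above valuations, all the equilibrium conditions of an economy reduce to one equation: maximum revenue equals maximum value. Sufficiency is then immediate, and necessity follows by exchanging a maximum with a supremum.

## 1 Introduction

An auctioneer who implements the Vickrey-Clarke-Groves (VCG) outcome must learn enough to certify an efficient allocation and a payment for each agent. The main theorem of Lahaie *et al.* [2005, Theorem 2] identifies this information with *universal competitive equilibrium* (UCE) prices. These are prices that clear the full economy and also each economy with one agent removed.

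Their proof has four parts. Sufficiency is quoted from Mishra and Parkes [2007], and necessity for the full economy is quoted from Nisan and Segal [2006]. A calculation for each pair of agents $i \neq j$ then verifies the demand of $i$ when $j$ is absent. A further calculation verifies the seller's condition when $j$ is absent.

We replace the four parts with one argument. It treats buyers and seller together, treats all $n+1$ economies alike, and obtains both directions from a single equivalence. It uses no outside result.

**Related Work.** UCE prices and the formula that converts them to VCG payments are due to Parkes [2002] and Mishra and Parkes [2007]; see Lahaie and Lubin [2025] for a recent account. Our prices are the upper envelopes of Nisan and Segal [2006], which Lahaie *et al.* [2005] also use. The step of distributing a supremum over agents comes from those two papers as well. Our Lemma 1 is an elementary form of the complementary slackness behind package pricing [Bikhchandani and Ostroy, 2002]. Matsushima [2011] uses the related idea of summarizing an auction's history by representative valuations. Our contribution is the shorter verification that the envelopes work.

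Lahaie and Parkes [2008] use the connection between VCG and UCE to measure the communication overhead of payments. We have not examined the proofs in that paper, and our step-by-step comparison in Section 3.1 is with the 2005 proof.

## 2 Preliminaries

Let $N = \{1, \ldots, n\}$ be the agents and let $\Gamma$ be a finite set of $r \geq 1$ allocations. Agent $i$ has a valuation $v_i : \Gamma \to \mathbb{R}$ from an arbitrary set $\mathcal{V}_i$. A *state* is a profile $v \in \mathcal{V} = \mathcal{V}_1 \times \cdots \times \mathcal{V}_n$. *Prices* are likewise a profile $p \in \mathbb{R}^{nr}$ of functions $p_i : \Gamma \to \mathbb{R}$. Inequalities between profiles are understood for every agent and every allocation.

An *economy* is either the main economy $N$ or a marginal economy $N-j = N \setminus \{j\}$. For an economy $C$ and a profile $x$ of valuations or prices, write
$$x_C = \sum_{i \in C} x_i, \qquad \max x_C = \max_{\gamma \in \Gamma} x_C(\gamma).$$
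An allocation is *efficient for $C$* if it maximizes $v_C$, and simply *efficient* if it maximizes $v_N$. The *Vickrey outcome rule* $F$ assigns to $v$ the set of pairs $(a, q) \in \Gamma \times \mathbb{R}^n$ in which $a$ is efficient and
$$q_j = \max v_{N-j} - v_{N-j}(a) \qquad \text{for all } j \in N.$$

### 2.1 Equilibrium Prices

**Definition 1** *A pair $(\gamma, p)$ is a* competitive equilibrium *(CE) for economy $C$ in state $v$ if $\gamma$ maximizes the utility $v_i - p_i$ of each $i \in C$ and also maximizes the revenue $p_C$.*

**Definition 2** *A pair $(a, p)$ is a* UCE *in state $v$ if it is a CE for $N$ and, for each $j \in N$, some allocation efficient for $N-j$ forms with $p$ a CE for $N-j$. The set of these pairs is denoted $E(v)$.*

### 2.2 Protocols

**Definition 3** *[Nisan and Segal, 2006] A* nondeterministic protocol *$\langle W, \mu, g \rangle$ consists of a set $W$ of messages, a set $\mu_i(v_i) \subseteq W$ of messages accepted by each valuation of each agent, and an outcome function $g$ on $W$. The set $\mu(v) = \bigcap_i \mu_i(v_i)$ must be nonempty in every state. The protocol* realizes *a correspondence $H$ if $g(w) \in H(v)$ whenever $w \in \mu(v)$.*

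We need only one property of protocols: the states consistent with a message form a product set,
$$\mu^{-1}(w) = \prod_{i \in N} \{ v_i \in \mathcal{V}_i : w \in \mu_i(v_i) \}.$$
A message is *used* if this set is nonempty.

## 3 The Information in a VCG Certificate

The definitions of $F$ and $E$ make sense for all real-valued profiles, and are unaffected by adding a constant to any $v_i$ or $p_i$. Given an allocation $a$, we may therefore *anchor* a profile at $a$ by replacing each of its functions $f$ with $f - f(a)$. For $v$ anchored at $a$,
$$(a, q) \in F(v) \iff \max v_N = 0 \ \text{ and } \ \max v_{N-j} = q_j \text{ for all } j. \tag{1}$$
Universal equilibrium can be expressed through the same $n+1$ maxima.

**Lemma 1** *Let $v$ and $p$ be anchored at $a$. Then $(a, p) \in E(v)$ if and only if $a$ is efficient, $v \leq p$, and $\max v_C = \max p_C$ for every economy $C$.*

**Proof.** Since $v_i - p_i$ vanishes at $a$, it is maximized at $a$ exactly when $v_i \leq p_i$. Both sides of the equivalence thus require $v \leq p$, so assume this. Then an allocation $\gamma$ maximizes $v_i - p_i$ exactly when $v_i(\gamma) = p_i(\gamma)$. For every $\gamma$ and $C$,
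$$v_C(\gamma) \;\leq\; p_C(\gamma) \;\leq\; \max p_C. \tag{2}$$
The first inequality is tight exactly when $\gamma$ maximizes the utility of every agent in $C$, and the second exactly when it maximizes revenue. So $(\gamma, p)$ is a CE for $C$ if and only if the two ends of (2) agree, that is, if and only if $\gamma$ is efficient for $C$ and $\max v_C = \max p_C$. Apply this to $a$ in the main economy and to the efficient allocations of each marginal economy. □

**Theorem 1** *[Lahaie et al., 2005] A protocol $\langle W, \mu, \langle h, q \rangle \rangle$ realizes $F$ if and only if there is an assignment $p : w \mapsto p^w \in \mathbb{R}^{nr}$ of prices to messages such that $\langle W, \mu, \langle h, p \rangle \rangle$ realizes $E$ and, for every used message $w$ and every agent $j$,*
$$q_j(w) = \max p^w_{N-j} - p^w_{N-j}(h(w)). \tag{3}$$

The original statement leaves the link (3) between payments and prices implicit. In the necessity direction, (3) is an extra conclusion. In the sufficiency direction it defines the payments, so it places no restriction on a protocol that realizes $E$.

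**Proof.** Unused messages impose no conditions and may be given any prices. Fix a used message $w$, let $a = h(w)$, and drop $w$ from the notation. Anchor all valuations and prices at $a$, so that (3) reads $q_j = \max p_{N-j}$. Anchoring acts on each agent separately, so it turns $\mu^{-1}(w)$ into a nonempty product set $R$.

*Sufficiency.* Suppose that (3) holds and $(a, p) \in E(v)$ for all $v \in R$. By Lemma 1, in each such state $a$ is efficient and $\max v_{N-j} = \max p_{N-j} = q_j$ for all $j$. Hence $(a, q) \in F(v)$.

*Necessity.* Suppose that $(a, q) \in F(v)$ for all $v \in R$. Define $p_i(\gamma) = \sup_{v \in R} v_i(\gamma) \in (-\infty, +\infty]$. Because $R$ is a product, $p_C(\gamma) = \sup_{v \in R} v_C(\gamma)$ for every economy $C$. Maximizing over $\gamma$ gives
$$\max p_C = \sup_{v \in R} \, \max v_C. \tag{4}$$
By (1), the right side is the supremum of a constant, namely $0$ for $C = N$ and $q_j$ for $C = N-j$. The first case shows that all prices are finite, and the second gives (3). In every state $v \in R$, allocation $a$ is efficient, $v \leq p$, and $\max v_C = \max p_C$ for all $C$. By Lemma 1, $(a, p) \in E(v)$. □

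For intuition, read the prices as one more valuation profile. Lemma 1 says that UCE prices are the profiles that lie above the true one and share its VCG outcome. Equation (4) says that when all profiles in a product set share a VCG outcome, their upper envelope has that outcome too.

### 3.1 Comparison with the Original Proof

The original proof starts from an identity, its equation (I), that involves an efficient allocation of $N-j$. That allocation depends on the state, and it must be carried through suprema over states. To verify the demand of agent $i$, the supremum is split into a term for $i$ and a term for $N \setminus \{i, j\}$, and the result is rearranged. A second manipulation of (I) handles the seller.

The whole demand calculation is unnecessary. Once maximum revenue equals maximum value, (2) leaves no slack for any agent. Since (4) compares only maxima, no marginal allocation has to be tracked across states. The two quoted theorems also drop out: the result of Nisan and Segal is the case $C = N$ of the same lines, and the result of Mishra and Parkes is the forward implication of Lemma 1.

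### 3.2 Recovering Bundle Prices

Like the original theorem, Theorem 1 uses prices on entire allocations. The same proof covers bundle prices in a standard combinatorial auction. There $\Gamma$ consists of all $n$-tuples of disjoint bundles, and $v_i$ is a monotone function of agent $i$'s own bundle.

Anchoring and taking suprema preserve this form, so the envelope $p_i$ is also a monotone function of $i$'s bundle. Subtracting $p_i(\emptyset)$ makes it nonnegative and zero on the empty bundle. Every bundle is assigned to $i$ in some allocation, so maximizing utility over allocations is the same as maximizing it over bundles. Finally, emptying $j$'s bundle changes no value or price in economy $N-j$, so the equilibrium allocation there can be taken to give $j$ nothing.

## 4 Conclusions and Future Work

The equivalence between VCG certificates and UCE prices rests on two elementary facts, the chain (2) and the exchange (4). Neither requires valuations to be bounded, monotone or free of externalities.

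By Lemma 1, any anchored prices that are valid for a message lie above every profile in $R$, so the envelope is the least such choice. It need not be the most concise. For preference elicitation, it would be useful to know when valid prices have a short description in the bidding language that the agents use.
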